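# Cycling of the Robust EM Algorithm for Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Yao, and Boyer (2012) made the EM algorithm for mixture regression robust by using an M estimate in the M step. They suggested that the algorithm converges, and that an underlying objective function could be used to choose among its roots. We show that it need not converge and that, in general, it increases no objective function. First, consider two crossing lines fitted with the bisquare function. Under stability and nondegeneracy conditions, one suitably placed outlier turns geometric convergence into a cycle, although its regression weights are zero. For $k$ outliers near the crossing abscissa, with $k$ at most a small fraction of the sample size $n$, the smallest responses that have this effect are of exact order $n/k$. The conditions hold for a normal covariate and normal errors of small variance, provided the proportions are unequal and the lines cross away from the covariate mean. Second, for every nonconstant, nonincreasing Lipschitz weight function, including Huber's, we construct a six-component normal mixture regression without outliers on which, with probability tending to one, the algorithm fails to converge from an open set of initial values.

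**Key words:** EM algorithm; Estimating equations; Mixture regression models; Periodic orbits; Robust regression.

## 1 Introduction

Mixture regression models describe populations in which the relation between a response and its covariates differs among unobserved groups. In the normal model with $m$ components, the density of $Y$ given $\mathbf x$ is

$$f(y\mid \mathbf x)=\sum_{j=1}^m \frac{\pi_j}{\sigma}\,\phi\!\left(\frac{y-\mathbf x^T\boldsymbol\beta_j}{\sigma}\right),\tag{1.1}$$

where $\phi$ is the standard normal density. The maximum likelihood estimate is usually computed by the EM algorithm (Dempster, Laird, and Rubin, 1977), and it is sensitive to outliers.

One remedy is to change the likelihood. See, for example, Song, Yao, and Xing (2014), Yao, Wei, and Yu (2014), and Zhang and Hao (2026). These methods keep the ascent property on which the convergence theory of EM rests (Wu, 1983). Bai, Yao, and Boyer (2012) instead kept the normal E step and replaced least squares in the M step by Huber's or Tukey's criterion. Related algorithms were proposed by Doğru and Arslan (2015), González, Maronna, Yohai, and Zamar (2021), and Sugasawa and Kobayashi (2022).

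Less is known about the convergence of this second class. Bai et al. (2012) stated that it can be established as for the ES algorithm of Elashoff and Ryan (2004). They selected the root reached from the most initial values, motivated this rule by an unknown objective function, and raised the problem of finding that function. González et al. (2021) noted that a limit of their iteration, if it exists, solves their equations. Sugasawa and Kobayashi (2022) obtained local convergence by assuming a contraction condition. In the negative direction, Boyles (1983) constructed a generalized EM sequence that does not converge, but its steps tend to zero and its likelihood increases. We know of no earlier proof that the robust algorithm can cycle.

In this article, we give two constructions in which the steps stay bounded away from zero. The first starts from two well-behaved regression lines and adds as few as one outlier. It applies to weight functions of bounded support, such as the recommended bisquare, and comes with a matching convergence result for smaller outliers. The second uses a specially chosen model (1.1) and no outliers. It also applies to Huber's function, and it rules out an objective function.

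Section 2 describes the algorithm and states the results. Section 3 gives two examples, and Section 4 discusses the scope of the results. Technical conditions and proofs are in the Appendix.

## 2 Cycling in Robust Mixture Regression

### 2.1 The existing algorithm

Let $\psi(t)=tW(t)$. Huber's weight function is $W(t)=\min(1,1.345/|t|)$ and the bisquare weight function is $W(t)=\{1-(t/4.685)^2\}_+^2$. For a parameter value $\boldsymbol\theta$ and a point $(\mathbf x,y)$, write

$$r_j=\frac{y-\mathbf x^T\boldsymbol\beta_j}{\sigma},\qquad p_j=\frac{\pi_j\phi(r_j)}{\sum_l\pi_l\phi(r_l)}.$$

Let $P[\cdot]$ denote expectation under a distribution $P$. One iteration of Algorithm 2 of Bai et al. (2012) is the map $\boldsymbol\theta^+=T_P(\boldsymbol\theta)$ given by

$$\pi_j^+=P[p_j],\tag{2.1}$$

$$\boldsymbol\beta_j^+=\boldsymbol\beta_j+\sigma\left\{P[p_jW(r_j)\mathbf x\mathbf x^T]\right\}^{-1}P[p_j\psi(r_j)\mathbf x],\tag{2.2}$$

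$$(\sigma^+)^2=\frac{\sigma^2}{\rho_0}\,P\Big[\sum_j p_j\,\rho\{(y-\mathbf x^T\boldsymbol\beta_j^+)/\sigma\}\Big],\tag{2.3}$$

where $\rho(t)=1-\{1-(t/1.56)^2\}_+^3$. We write $T_n$ for the map based on the empirical distribution of $n$ independent observations from $P$.

All our results hold both when the scale is updated by (2.3) and when it is held fixed, in which case it is omitted from $\boldsymbol\theta$. Bai et al. use $\rho_0=1/2$, which approximates $\mathrm E\rho(Z)$ for $Z\sim N(0,1)$. Theorem 2.1 allows either value. Whenever the data follow (1.1), we take $\rho_0=\mathrm E\rho(Z)$ or fix $\sigma$ at its true value, so that the true parameter is a fixed point of $T_P$.

An *attracting cycle* is a periodic orbit of least period at least two that attracts all nearby initial values.

### 2.2 Cycles caused by outliers

Let $m=2$, $\mathbf x=(1,X)^T$, $\boldsymbol\beta_j=(\beta_{j0},\beta_{j1})^T$, and $\boldsymbol\theta=(\pi_2,\boldsymbol\beta_1^T,\boldsymbol\beta_2^T,\sigma)^T$. Label the lines so that $\beta_{21}>\beta_{11}$. They cross at

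$$\chi(\boldsymbol\theta)=-\frac{\beta_{20}-\beta_{10}}{\beta_{21}-\beta_{11}}.$$

Let $\boldsymbol\theta_0$ be a fixed point of $T_P$, let $J$ be the derivative of $T_P$ there, and let $e$ be the unit vector in the $\pi_2$ direction. Define

$$\Gamma=\nabla\chi(\boldsymbol\theta_0)^T(I-J)^{-1}e.\tag{2.4}$$

This is the rate at which the fitted crossing point moves when extra mass is credited to the second component.

The mechanism is as follows. A point far above both lines has zero weight in (2.2), but (2.1) counts it almost entirely for whichever line is higher at its abscissa. This changes the proportions, and hence the crossing point. If the crossing point moves past the outlier, the assignment is reversed and the process starts again.

**Theorem 2.1.** *Assume conditions A1–A3 in the Appendix. In particular, $W$ has bounded support, $J$ has spectral radius less than one, and $\Gamma\neq0$. There are a neighborhood $N$ of $\boldsymbol\theta_0$ and positive constants $\epsilon_0,c,C$ such that, with probability tending to one, $T_n$ has a unique fixed point $\hat{\boldsymbol\theta}_n$ in $N$ and the following hold for every $1\le k\le\epsilon_0n$.*

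*a) If at most $k$ points with $|X_i-\chi(\boldsymbol\theta_0)|\le1$ and $|Y_i|\le cn/k$ are added to the sample, the algorithm converges geometrically to the same limit from every initial value in $N$.*

*b) There is an interval $\mathcal I\subset[\chi(\boldsymbol\theta_0)-1,\chi(\boldsymbol\theta_0)+1]$ of length at least $ck/n$, depending on the sample and on $k$, with the following property. If any $k$ points with $X_i\in\mathcal I$ and $Y_i\operatorname{sgn}\Gamma\ge Cn/k$ are added, the algorithm started at $\hat{\boldsymbol\theta}_n$ tends to an attracting cycle of diameter at most $Ck/n$, and every step has length at least $ck/n$.*

*c) Fix any initial value in $N$. For all but countably many $X_0\in\mathcal I$, the conclusion of b) holds for this initial value if $k$ copies of $(X_0,Y_0)$ are added and $Y_0\operatorname{sgn}\Gamma$ is sufficiently large.*

Note that $k=1$ is allowed. Parts a) and b) show that $n/k$ is the exact order of magnitude at which such outliers can destroy local convergence. A stopping rule that waits for a step shorter than $ck/n$ is then never satisfied.

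By part c), one outlier defeats any given finite list of initial values in $N$, so that none of them leads to a root. By Fubini's theorem, for almost every $X_0\in\mathcal I$, the proportion of $N$ from which the algorithm converges tends to zero as $Y_0\operatorname{sgn}\Gamma\to\infty$.

The next result shows that the conditions hold for well-separated normal mixtures.

**Theorem 2.2.** *Assume A1 and A2. Let the data follow (1.1) with $X\sim N(0,1)$, two lines crossing at $x_*\ne0$, and $\pi_1\neq\pi_2$. Keep the lines and proportions fixed, and let $\boldsymbol\theta_0$ be the true parameter.*

*a) Condition A3 holds for all sufficiently small $\sigma$.*

*b) Outside a discrete set of values of $\sigma$, A3 holds whenever $J$ has spectral radius less than one.*

*c) For the bisquare with tuning constant 4.685 and sufficiently small $\sigma$, Theorem 2.1 holds with cycles of period exactly four.*

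### 2.3 Nonconvergence without outliers

**Theorem 2.3.** *Let $W$ be any nonconstant, nonincreasing Lipschitz weight function as in A1. There is a model (1.1) with six distinct components, an intercept, and seven bounded covariates having a joint density, for which the following holds. For some $c>0$ and some compact parameter set $\mathcal K$ with nonempty interior, with probability tending to one,*

$$T_n(\mathcal K)\subset\mathcal K\qquad\text{and}\qquad\|T_n(\boldsymbol\theta)-\boldsymbol\theta\|\ge c\quad\text{for all }\boldsymbol\theta\in\mathcal K.$$

*Hence the algorithm converges from no initial value in $\mathcal K$.*

**Corollary 2.1.** *In the model of Theorem 2.3, with probability tending to one, neither of the following exists, even if it is allowed to depend on the data:*

*a) a continuous function $Q$ with $Q(T_n(\boldsymbol\theta))>Q(\boldsymbol\theta)$ whenever $T_n(\boldsymbol\theta)\ne\boldsymbol\theta$;*

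*b) a continuously differentiable function $Q$ with $\nabla Q(\boldsymbol\theta)^T\{T_n(\boldsymbol\theta)-\boldsymbol\theta\}>0$ whenever $T_n(\boldsymbol\theta)\ne\boldsymbol\theta$.*

Thus the update is not a gradient step, even after multiplication by a positive definite matrix that depends on $\boldsymbol\theta$. The exclusion of constant $W$ is necessary. For $W\equiv1$ and fixed scale the iteration is the ordinary EM algorithm, and the log-likelihood has property a).

## 3 Examples

**Example 1.** Let $X\sim N(0,1)$, and let $Y=1+X+\sigma Z$ with probability $3/7$ and $Y=3+5X+\sigma Z$ with probability $4/7$. These are the first and third lines of Example 2 in Bai et al. (2012). They cross at $x_*=-1/2$, so Theorem 2.2 applies when $\sigma$ is small.

For a large clean sample, the bisquare algorithm converges geometrically near the truth. After one outlier is added as in Theorem 2.1, its assignments eventually follow the pattern

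$$1,\,1,\,2,\,2,\,1,\,1,\,2,\,2,\ldots$$

The period is four because an assignment takes one iteration to change the proportions and a second to move the lines.

**Example 2.** The two exclusions in Theorem 2.2 are needed for $\Gamma\neq0$. If $x_*=0$, subtract the common intercept from $Y$. The map $(X,Y)\mapsto(-X,-Y)$ then preserves the model and the direction $e$, but reverses $\chi$. If $\pi_1=\pi_2$, reflect $Y$ in the average of the two true lines and exchange the labels. This preserves the model and $\chi$, but reverses $e$. In both cases $\Gamma=-\Gamma$ whenever it is defined, so Theorem 2.1 does not apply to these symmetric models.

## 4 Discussion

Both constructions are worst-case results. In Theorem 2.1 the outliers lie in a short interval that depends on the sample. If $k/n$ tends to a small positive limit, the proof shows that a fixed interval can be used. For a single outlier the cycle has diameter of order $1/n$, so convergence fails but statistical accuracy is retained. In Theorem 2.3 four components have very small proportions, and we do not claim that six components are necessary.

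The first mechanism can be removed by replacing (2.1) with $\pi_j^+\propto P[p_jW(r_j)]$, a step of the kind used by Sugasawa and Kobayashi (2022). When $W$ has bounded support, the assignment of a distant response then has no effect. If the modified map has a fixed point with spectral radius less than one, the proof of Theorem 2.1a) applies with no bound on $Y_i$. Theorem 2.3 and Corollary 2.1, however, remain true for this modification, because it does not change the matrix $J_0$ in Lemma 2 below.

It remains open whether Huber's function can produce cycles for two lines with an intercept.

## Appendix

**Technical Conditions:**

**A1** $W$ is even, Lipschitz, nonnegative, nonincreasing on $[0,\infty)$, and nonconstant, with $W(0)=1$.

**A2** $W$ is continuously differentiable and has bounded support.

**A3** In the setting of Section 2.2, $P$ has finite fourth moments. At the fixed point $\boldsymbol\theta_0$, we have $0<\pi_2<1$, $\sigma>0$, $\beta_{21}>\beta_{11}$, and the matrices in (2.2) are nonsingular. The spectral radius of $J$ is less than one, and $\Gamma\ne0$.

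Huber's function satisfies A1. The bisquare satisfies A1 and A2.

The proof of Theorem 2.1 reduces the algorithm to a linear system with an on–off feedback. Oscillation in such systems is classical (Tsypkin, 1984). The principle that piecewise contractions are typically asymptotically periodic, and its proof by counting itineraries, also come from earlier work. See Bruin and Deane (2009), Nogueira, Pires, and Rosales (2014), and Chazelle (2015). We prove the version needed here, which allows an error at each step.

Let $J$ have spectral radius less than one, let $a,e$ be vectors, and let $B>0$. Given $\tau$ and $\delta>0$, call a step $\xi\to\xi^+$ *regular* if $\|\xi\|\le B$ and, for some $\omega\in\{0,1\}$,

$$\|\xi^+-J\xi-\omega e\|\le\delta,\qquad(2\omega-1)(\tau-a^T\xi)\ge-\delta.\tag{A.1}$$

**Lemma 1.** *For almost every $\tau$ there is an integer $H$ such that, for all sufficiently small $\delta$, any $H$ consecutive regular steps end at a point with $|a^T\xi-\tau|>\delta$.*

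**Proof:** For $\omega\in\{0,1\}^{\mathbb Z}$, put $\xi_l=\sum_{i\ge1}J^{i-1}e\,\omega_{l-i}$. Let $\Sigma_\tau$ be the compact, shift-invariant set of sequences satisfying $(2\omega_l-1)(\tau-a^T\xi_l)\ge0$ for all $l$. Call $l$ a *tie* if $a^T\xi_l=\tau$. We first show that, for almost every $\tau$, no sequence in $\Sigma_\tau$ has a tie.

Suppose a sequence has infinitely many ties $l\ge0$. At each of them, $\tau-a^TJ^l\xi_0=w_l$, where $w_l$ depends only on $\omega_0,\ldots,\omega_{l-1}$. The vectors $(1,-a^TJ^l)$ tend to $(1,0)$ along the ties. Their span is closed, so $(1,0)$ is a linear combination of finitely many of them, and $\tau$ is the same combination of the $w_l$. The coefficients can be chosen to depend only on the finite set of times. Hence $\tau$ belongs to a fixed countable set $\mathcal C$.

Let $\tau_0\notin\mathcal C$. By Poincaré's recurrence theorem, a tie at time zero has probability zero under every invariant measure on $\Sigma_{\tau_0}$. Thus $\omega_0$ is almost surely determined by the past, and the measure has entropy zero. Let $N_q$ be the number of words of length $q$ occurring in $\Sigma_{\tau_0}$. The variational principle states that $\lim q^{-1}\log N_q$ is the supremum of the entropies of invariant measures (Walters, 1982, Theorems 7.13 and 8.6). Therefore, for $\lambda<1$ larger than the spectral radius of $J$, there is a $q$ with $N_q\lambda^q<1$.

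By compactness, for all $\tau$ in some neighborhood of $\tau_0$, every word of length $q$ in $\Sigma_\tau$ also occurs in $\Sigma_{\tau_0}$. If such a $\tau$ admits a tie, shift the tie to time zero. Then $\tau=a^T\xi_0$ is within $O(\lambda^{qr})$ of a number determined by $\omega_{-qr},\ldots,\omega_{-1}$. There are at most $N_q^r$ such numbers. Letting $r\to\infty$ shows that these $\tau$ form a null set. Countably many of the neighborhoods cover the complement of $\mathcal C$, which proves the claim.

Now fix a $\tau$ that admits no tie. If the lemma failed, then for every $H$ there would be $H$ consecutive regular steps, with $\delta\le1/H$, ending at a point with $|a^T\xi-\tau|\le\delta$. Place the endpoints at time zero and take a diagonal subsequence. The limit is a bounded solution of (A.1) with $\delta=0$ at all negative times, and $a^T\xi_0=\tau$. Boundedness forces $\xi_l=\sum_{i\ge1}J^{i-1}e\,\omega_{l-i}$. Continuing forward with $\omega_l=1\{a^T\xi_l<\tau\}$ gives a sequence in $\Sigma_\tau$ with a tie, a contradiction. ∎

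**Proof of Theorem 2.1:** Choose a norm and $\lambda<1$ with $\|J\|<\lambda$. Let $N$ be a small closed ball about $\boldsymbol\theta_0$ on which $\|DT_P\|<\lambda$ and the slopes remain ordered. The fourth moments provide envelopes for the integrands in (2.1)–(2.3) and their derivatives. By the uniform law of large numbers, $T_n\to T_P$ in $C^1(N)$ in probability.

Put $\epsilon=k/(n+k)$. Below, $o(1)$ denotes a quantity that is uniformly as small as we wish, with probability tending to one, when $\epsilon_0$ is small enough.

*Step 1: moderate outliers.* With $\mu_j=\mathbf x^T\boldsymbol\beta_j$, we have

$$\log\frac{p_2}{p_1}=\log\frac{\pi_2}{\pi_1}+\frac{\beta_{21}-\beta_{11}}{\sigma^2}\{X-\chi(\boldsymbol\theta)\}\Big(Y-\frac{\mu_1+\mu_2}{2}\Big).\tag{A.2}$$

An added point with bounded $X$ therefore contributes bounded terms to the averages, with derivatives $O(1+|Y|)$. Under a), the new map differs from $T_P$ by $o(1)$, and its derivative differs by $o(1)+O(c)$. For small $c$ it is a contraction of $N$ into itself. This proves a), and also gives $\hat{\boldsymbol\theta}_n$.

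*Step 2: large outliers.* If the added abscissas are bounded and the added responses exceed a large constant in absolute value, then $W=0$ and $\rho=1$ at these points throughout $N$. The iteration is exactly

$$\boldsymbol\theta^+=U(\boldsymbol\theta)+\epsilon\,\bar p(\boldsymbol\theta)\,e,$$

where $\bar p$ is the mean of $p_2$ over the added points. If $T_n(\boldsymbol\theta)=(\tilde\pi_2,\tilde{\boldsymbol\beta}_1,\tilde{\boldsymbol\beta}_2,\tilde\sigma)$, then

$$U(\boldsymbol\theta)=\Big((1-\epsilon)\tilde\pi_2,\ \tilde{\boldsymbol\beta}_1,\ \tilde{\boldsymbol\beta}_2,\ \{(1-\epsilon)\tilde\sigma^2+\epsilon\sigma^2/\rho_0\}^{1/2}\Big).$$

The map $U$ does not depend on the positions of the outliers. It is a $\lambda$-contraction with fixed point $\bar{\boldsymbol\theta}=\boldsymbol\theta_0+o(1)$, and $U+\epsilon te$ maps $N$ into itself for $0\le t\le1$. Define

$$\xi=\frac{\boldsymbol\theta-\bar{\boldsymbol\theta}}{\epsilon},\qquad s(\boldsymbol\theta)=\frac{\chi(\boldsymbol\theta)-\chi(\bar{\boldsymbol\theta})}{\epsilon\Gamma},\qquad a=\frac{\nabla\chi(\boldsymbol\theta_0)}{\Gamma}.$$

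Then $a^T(I-J)^{-1}e=1$ and

$$\|\xi^+\|\le\lambda\|\xi\|+\|e\|.\tag{A.3}$$

We also have $U(\hat{\boldsymbol\theta}_n)=\hat{\boldsymbol\theta}_n+\epsilon\{d+o(1)\}$, where $d=(-\pi_2,0,0,\sigma(1-\rho_0)/(2\rho_0))$ is evaluated at $\boldsymbol\theta_0$. Take $B=2(\|e\|+\|d\|)/(1-\lambda)$. By (A.3), every orbit in $N$ enters the ball $\|\xi\|\le B$ and remains there. On this ball,

$$\xi^+=J\xi+\bar p\,e+o(1),\qquad s=a^T\xi+o(1).\tag{A.4}$$

Since $U$ is a contraction, $\hat{\boldsymbol\theta}_n$ lies in the ball. Linearizing $U$ shows that its coordinate is $\xi_*+o(1)$, where $\xi_*=-(I-J)^{-1}d$.

*Step 3: placing the outliers.* Only countably many points can be reached from $\xi_*$ by the maps $\xi\mapsto J\xi+\omega e$. Choose $\tau\in(1/3,2/3)$ as in Lemma 1 and different from $a^T\xi$ at all these points, including $\xi_*$. Choose $\delta$ small enough for Lemma 1, and so small that the first $H$ points of the orbit of $\xi_*$ under

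$$\xi\mapsto J\xi+1\{a^T\xi<\tau\}e\tag{A.5}$$

satisfy $|a^T\xi-\tau|>2\delta$. A regular step satisfies

$$\big|a^T(I-J)^{-1}(\xi^+-\xi)\big|\ge|\omega-a^T\xi|-O(\delta)\ge\tfrac13-O(\delta).$$

Decreasing $\delta$ if necessary, the lengths of regular steps are thus bounded below by a positive constant. By (A.3), steps starting outside the ball have length at least $\|e\|$. Set

$$\mathcal I=\{\chi(\bar{\boldsymbol\theta})+\epsilon\Gamma t:\ |t-\tau|\le\delta/8\}.$$

Consider an added point as in b), with $X_i=\chi(\bar{\boldsymbol\theta})+\epsilon\Gamma t_i$, and put $\Lambda_i=\epsilon|Y_i|\ge C/2$. The last term of (A.2) is $t_i-s$ times a positive factor of exact order $\Lambda_i$. The gradient of (A.2) in $\xi$ is $O(\Lambda_i)$. Let

$$\Omega=\{\|\xi\|\le B,\ |a^T\xi-\tau|\ge\delta/2\}.$$

On $\Omega$, the number $t_i-s$ has the sign of $\tau-a^T\xi$ and absolute value at least $\delta/4$. Hence $p_2-1\{a^T\xi<\tau\}$ and its gradient are $O(\Lambda_ie^{-c'\Lambda_i})$ there, for some $c'>0$.

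For large $C$ and small $\epsilon_0$, the iteration is therefore as close as we wish to (A.5) on $\Omega$. In particular, every step starting in $\Omega$ is regular. The iteration also has Lipschitz constant at most $\lambda'=(1+\lambda)/2$ on each of the two convex pieces of $\Omega$.

*Step 4: convergence to a cycle.* Suppose an orbit makes $H$ consecutive regular steps. By Lemma 1, it arrives at a point with $|a^T\xi-\tau|>\delta$, so the next step is regular. By induction, this inequality and regularity persist forever.

Choose two later points $\xi_l,\xi_{l+q}$ so close that any two points at this distance or less have values of $a^T\xi$ within $\delta$. They lie in the same piece of $\Omega$. By induction the same holds for their successors, and

$$\|\xi_{l+q+i}-\xi_{l+i}\|\le(\lambda')^i\|\xi_{l+q}-\xi_l\|,\qquad i\ge0.$$

The orbit therefore tends to a periodic orbit. By (A.3) and the margin $\delta$, this periodic orbit is interior to $\Omega$, so it is attracting. The lower bound on steps excludes period one. Its diameter in $\boldsymbol\theta$ is at most $2B\epsilon$.

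For b), the first $H$ points of the orbit of $\hat{\boldsymbol\theta}_n$ are close to those of $\xi_*$ under (A.5). They lie in $\Omega$, so the first $H$ steps are regular, and the preceding argument applies.

For c), exclude the countably many values of $\chi$ at the initial value and at the points reachable from it by the maps $U$ and $U+\epsilon e$. For any other $X_0\in\mathcal I$, let $Y_0\operatorname{sgn}\Gamma\to\infty$. By (A.2) and induction, over any fixed number of steps the orbit converges and $\bar p$ tends to $1\{s<t_0\}$, where $t_0$ corresponds to $X_0$. By (A.4), for large $|Y_0|$, each of these steps that starts in the ball is regular. The time needed to enter the ball is bounded independently of $Y_0$ by (A.3). We thus obtain $H$ consecutive regular steps, and the same argument applies. ∎

Write $W_0=\mathrm EW(Z)$ and $W_2=\mathrm E\{Z^2W(Z)\}=\mathrm E\psi'(Z)$, and put $\lambda_0=1-W_2/W_0$.

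**Lemma 2.** *Assume A1 and model (1.1), with $\mathrm E\|\mathbf x\|^4<\infty$ and $\mathrm E\mathbf x\mathbf x^T$ nonsingular. At the true parameter, $J=J_0+J_1$, where $J_1$ collects the terms that contain derivatives of the $p_j$. The matrix $J_0$ is diagonal, with entries*

$$0\ \text{ for the proportions},\qquad\lambda_0\ \text{ for the coefficients},\qquad1-\frac{\mathrm E\{Z\rho'(Z)\}}{2\rho_0}\ \text{ for the scale}.$$

*All these entries lie in $[0,1)$.*

**Proof:** At the true parameter, $\mathrm E\{p_jF(r_j)\mid\mathbf x\}=\pi_j\mathrm EF(Z)$. Thus the last factor in (2.2) vanishes, and the matrix being inverted is $\pi_jW_0\mathrm E\mathbf x\mathbf x^T$. Differentiating with the $p_j$ held fixed gives the stated entries. The cross terms vanish because $\mathrm E\{Z\psi'(Z)\}=\mathrm E\rho'(Z)=0$. Finally, $0<W_2\le W_0$ because $W$ is nonincreasing in $|t|$, and $0<\mathrm E\{Z\rho'(Z)\}\le2\rho_0$ because $\rho$ is nondecreasing and concave in $t^2$. ∎

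**Proof of Theorem 2.2:** Subtract the first line from $Y$ and divide by $\sigma$. This changes neither the spectrum of $J$ nor $\Gamma$. We may therefore take $\sigma=1$ and lines $0$ and $\kappa(X-x_*)$. Small error variance now corresponds to large $\kappa$.

The derivative of $p_2$ in $(\pi_2,\boldsymbol\beta_1,\boldsymbol\beta_2,\sigma)$ is

$$p_1p_2\left(\frac1{\pi_1\pi_2},\ -r_1\mathbf x^T,\ r_2\mathbf x^T,\ r_2^2-r_1^2\right).$$

Each entry of $J_1$ has the form $\mathrm E\{p_1p_2\,q(X)F(r_1,r_2)\}$, where $q$ is a polynomial and $F$ has polynomial growth. Changing variables from $(X,Y)$ to $(r_1,r_2)$ turns this into

$$\frac1\kappa\iint(q\phi)\Big(x_*+\frac{r_1-r_2}{\kappa}\Big)F(r_1,r_2)\,h(r_1,r_2)\,dr_1dr_2,\tag{A.6}$$

where

$$h(r_1,r_2)=\frac{\pi_1\pi_2\phi(r_1)\phi(r_2)}{\pi_1\phi(r_1)+\pi_2\phi(r_2)}\le\sqrt{\phi(r_1)\phi(r_2)}.$$

Thus $J_1=O(\kappa^{-1})$. By Lemma 2, the spectral radius of $J$ is less than one for large $\kappa$.

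The function $h$ is even in each argument. If $F(-r_1,-r_2)=-F(r_1,r_2)$, then (A.6) equals

$$\kappa^{-2}(q\phi)'(x_*)\iint(r_1-r_2)Fh+o(\kappa^{-2}).\tag{A.7}$$

This applies to the entries of $J_1$ in the $\boldsymbol\beta$ rows and the $\pi_2$ and $\sigma$ columns.

Let $\zeta=(I-J)^{-1}e$. Then $\zeta=e+O(\kappa^{-1})$, and the $\boldsymbol\beta$ rows of $(I-J)\zeta=e$ give $\zeta_{\boldsymbol\beta}=(W_0/W_2)(J_1e)_{\boldsymbol\beta}+O(\kappa^{-3})$. Since $\mathrm E\mathbf x\mathbf x^T=I$,

$$\zeta_{\boldsymbol\beta_2}-\zeta_{\boldsymbol\beta_1}=\frac1{W_2\pi_1\pi_2}\mathrm E\left[p_1p_2\,\mathbf x\left\{\frac{\psi(r_1)}{\pi_1}+\frac{\psi(r_2)}{\pi_2}\right\}\right]+O(\kappa^{-3}).$$

Also $\Gamma=-\kappa^{-1}(1,x_*)(\zeta_{\boldsymbol\beta_2}-\zeta_{\boldsymbol\beta_1})$. Apply (A.7) with $q(X)=1+x_*X$, for which $(q\phi)'(x_*)=-x_*^3\phi(x_*)$. We obtain

$$\kappa^3\Gamma\to\frac{x_*^3\phi(x_*)}{W_2\pi_1\pi_2}\iint r\psi(r)\phi(r)\left\{\frac{\pi_2\phi(t)}{\pi_1\phi(r)+\pi_2\phi(t)}-\frac{\pi_1\phi(t)}{\pi_2\phi(r)+\pi_1\phi(t)}\right\}dt\,dr.$$

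The expression in braces has the sign of $\pi_2-\pi_1$ everywhere. Moreover, $r\psi(r)$ is nonnegative and not identically zero. The limit is therefore nonzero, which proves a).

By the bound on $h$, (A.6) is analytic in $1/\kappa$ on a complex strip about the real axis. Hence $\Gamma\det(I-J)$ extends to a real analytic function of $\kappa>0$. It is not identically zero, so its zeros are isolated. This proves b).

For c), multiply the $\boldsymbol\beta$ coordinates by $\kappa^2$. By (A.6) and (A.7), $J$ then converges to a block triangular matrix with diagonal $J_0$. The limit maps $e$ into the $\boldsymbol\beta$ subspace, on which it acts as multiplication by $\lambda_0$. The vector $a$ converges and is supported on that subspace. The numbers $g_i=a^TJ^{i-1}e$ sum to one, so they converge in $\ell^1$ to

$$g_1=0,\qquad g_i=(1-\lambda_0)\lambda_0^{i-2}\quad(i\ge2).$$

For the bisquare, $W_0\le1$ and $W(t)\ge1-2t^2/4.685^2$, so $\lambda_0\le6/4.685^2<0.28$. For large $\kappa$, every binary sequence thus satisfies $|\sum_ig_i\omega_{l-i}-\omega_{l-2}|<0.3$.

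On a cycle constructed above, $a^T\xi_l=\sum_ig_i\omega_{l-i}+O(\delta)$ and $\omega_l=1\{a^T\xi_l<\tau\}$. Since $1/3<\tau<2/3$, taking $\delta$ small gives $\omega_l=1-\omega_{l-2}$. The assignments have least period four. The points $\xi_l$ and $\xi_{l+4}$ then always lie in the same piece of $\Omega$, and contraction forces them to coincide. ∎

**Proof of Theorem 2.3:** Consider a compact set $\mathcal K=\{\ell_1\le0,\ldots,\ell_r\le0\}$ with nonempty interior, where the $\ell_i$ are continuously differentiable. Call it a *trap* for a continuous map $T$ if, for all $\boldsymbol\theta\in\mathcal K$ and all $i$,

$$T(\boldsymbol\theta)\ne\boldsymbol\theta,\qquad\ell_i(T(\boldsymbol\theta))<0,\qquad\nabla\ell_i(\boldsymbol\theta)^T\{T(\boldsymbol\theta)-\boldsymbol\theta\}<0\ \text{ if }\ell_i(\boldsymbol\theta)=0.\tag{A.8}$$

These conditions persist under small uniform perturbations of $T$. For convex $\ell_i$, the third follows from the second. By the uniform law of large numbers, it suffices to construct a trap for a population map $T_P$.

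*Step 1: a cone of vector fields.* Put $u(t)=\psi(t)\phi(t)$ and $v(t)=t\phi(t)$. Consider the vector fields on $\mathbb R^4$ given by finite sums

$$V_j(b)=\sum_iw_it_i\,u(s_{ij}-t_ib_j)\sum_{l=1}^4\{\phi(s_{il})-\phi(s_{il}-t_ib_l)\},\qquad w_i,t_i>0.\tag{A.9}$$

Their closure $\mathcal V$ under locally uniform convergence is a convex cone. A single term with $w=t^{-2}$ and $t\to0$ shows that $\mathcal V$ contains the linear fields

$$V_j(b)=-u(s_j)\sum_lv(s_l)b_l,\qquad s\in\mathbb R^4.\tag{A.10}$$

Next take $s_j=0$, let the other $s_l$ tend to infinity, and then take $w=t^{-4}$ and $t\to0$. The $j$th coordinate tends to $-\phi(0)^2b_j^3/2$ and the others vanish. This cubic field also belongs to $\mathcal V$.

*Step 2: an oscillator in the cone.* By A1, there are $\alpha_1,\gamma_1>0$ with $0<W(\alpha_1)<W(\gamma_1)$. Let $\alpha_2,\gamma_2\downarrow0$ in such a way that $v(\alpha_1)v(\gamma_2)/\{v(\alpha_2)v(\gamma_1)\}$ tends to a number strictly between $1$ and $W(\gamma_1)/W(\alpha_1)$. Since $u=Wv$, we can fix $\alpha_2,\gamma_2>0$ with

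$$0<\frac{u(\alpha_1)u(\gamma_2)}{u(\alpha_2)u(\gamma_1)}<1<\frac{v(\alpha_1)v(\gamma_2)}{v(\alpha_2)v(\gamma_1)}.\tag{A.11}$$

This is the only place where we use that $W$ is nonconstant.

Write $u_i=u(\alpha_i)$, $v_i=v(\alpha_i)$, and $D=u_1v_1+u_2v_2>0$. Split $b$ into two pairs, and introduce coordinates $(\xi,\zeta)\in\mathbb R^2\times\mathbb R^2$ by

$$b^{(k)}=\xi_k(v_2,-v_1)+\zeta_k(u_1,u_2),\qquad k=1,2.$$

The sum of the fields (A.10) for $s=(\alpha,0)$ and $s=(0,\alpha)$ is

$$\dot\xi=0,\qquad\dot\zeta=-D\zeta.\tag{A.12}$$

Call the $\xi$ component of a field at $\zeta=0$ its *reduction*. For $s=(s^{(1)},s^{(2)})$, the reduction of (A.10) is the linear field with matrix entries $-A(s^{(k)})B(s^{(l)})/D$, where

$$A(s_1,s_2)=u_2u(s_1)-u_1u(s_2),\qquad B(s_1,s_2)=v_2v(s_1)-v_1v(s_2).$$

Both functions are odd. Both are positive at $\alpha'=(\alpha_1,0)$, while $A(\gamma)>0>B(\gamma)$ by (A.11).

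The choices $s=(\alpha',0)$, $(\gamma,0)$, $(0,\alpha')$, and $(0,\gamma)$ therefore generate all diagonal matrices. The sum of the matrices for $(\alpha',\gamma)$ and $(-\gamma,\alpha')$ has a positive $(1,2)$ entry, and its $(2,1)$ entry is the negative of that entry. The cubic field in the first coordinate of pair $k$ reduces to a negative multiple of $\xi_k^3$ in coordinate $k$. Hence some field in $\mathcal V$ has the reduction

$$\dot\xi_1=\xi_1+2\xi_2-\xi_1^3,\qquad\dot\xi_2=\xi_2-2\xi_1-\xi_2^3.$$

For this reduction, $\xi^T\dot\xi=|\xi|^2-\xi_1^4-\xi_2^4$ is positive on $|\xi|=1/2$ and negative on $|\xi|=2$. On the closed annulus between these circles,

$$\xi_2\dot\xi_1-\xi_1\dot\xi_2\ge2|\xi|^2-|\xi|^4/4>0.$$

By continuity, these strict inequalities remain true for $|\zeta|\le\delta$ if $\delta$ is small. Adding a large multiple of (A.12) leaves $\dot\xi$ unchanged and makes $\zeta^T\dot\zeta<0$ on $|\zeta|=\delta$. The resulting field has no zero in

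$$\mathcal K_0=\{1/2\le|\xi|\le2,\ |\zeta|\le\delta\}$$

and points strictly inward on every face. By approximation, some finite sum (A.9) has the same properties. Fix it, and normalize so that $\sum_iw_i=1$.

*Step 3: realizing the field by the algorithm.* Let $\sigma=1$, $\pi_1=\cdots=\pi_4=\eta$, and $\pi_5=\pi_6=1/2-2\eta$. Let the true coefficients be $\boldsymbol\beta_j=(0,e_j^T,0)^T\in\mathbb R^8$, where $e_j$ is the $j$th unit vector of $\mathbb R^6$. Give probability $w_i$ to the design point $(1,\mu_i^T,t_i)^T$, where

$$\mu_i=(-s_{i1},-s_{i2},-s_{i3},-s_{i4},L,-L)^T.$$

For now, update only the last coefficients $b_1,\ldots,b_6$, and hold all other parameters at their true values. Put $f_{i,b}(y)=\sum_l\pi_l\phi(y-\mu_{il}-t_ib_l)$. Since $\int u=0$, the update is

$$S_j(b)=b_j+\frac{\sum_iw_it_i\int u(y-\mu_{ij}-t_ib_j)\,(f_{i,0}-f_{i,b})/f_{i,b}\,dy}{\sum_iw_it_i^2\int(W\phi)(y-\mu_{ij}-t_ib_j)\,f_{i,0}/f_{i,b}\,dy}.$$

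Write $(b_5,b_6)=\eta(z_5,z_6)$, and let $\eta\to0$ with $L$ fixed. Dominated convergence applies uniformly for bounded $(b_1,\ldots,b_4,z)$, with envelopes of the form $Ce^{C|y|-y^2/2}$. Each integral in the denominator tends to $W_0$. Each integral in the numerator, divided by $\eta$, tends to

$$\int\frac{u_{ij}(y)}{f_L(y)}\left[R_i(y)-\frac{t_i}2\{z_5v(y-L)+z_6v(y+L)\}\right]dy.\tag{A.13}$$

Here $u_{ij}(y)=u(y+s_{ij}-t_ib_j)$ for $j\le4$, $u_{i5}(y)=u(y-L)$, $u_{i6}(y)=u(y+L)$, and

$$R_i(y)=\sum_{l=1}^4\{\phi(y+s_{il})-\phi(y+s_{il}-t_ib_l)\},$$

$$f_L(y)=\tfrac12\{\phi(y-L)+\phi(y+L)\}=e^{-L^2/2}\phi(y)\cosh(Ly).$$

Now let $L\to\infty$, with $(b_1,\ldots,b_4)\in\mathcal K_0$ and $|z|\le L^2$. We use the bounds $\phi(y\pm L)/f_L(y)\le2$ and $|\psi(t)|\le|t|$.

For $j=5,6$, the part of (A.13) containing $R_i$ is $O(L)$, and the remaining part is $-t_iW_2z_j+o(|z|)$. The limiting update of $z$ is therefore

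$$z^+=\lambda_0z+o(|z|)+O(L).$$

For large $L$, it maps the disc $|z|\le L^2$ into its interior.

For $j\le4$, the part of (A.13) containing $z$ is $O(L^3)$. The functions $u_{ij}R_i/\phi$ are uniformly bounded and are equicontinuous at zero. Substituting $y=y'/L$ shows that (A.13) equals

$$\frac{e^{L^2/2}}{L\phi(0)}\left(\int\frac{dy'}{\cosh y'}\right)\{u_{ij}(0)R_i(0)+o(1)\}.$$

By (A.9), $\sum_iw_it_iu_{ij}(0)R_i(0)=V_j(b)$. Hence

$$S_j(b)=b_j+\eta C_L\{V_j(b)+E_j\},\qquad j\le4,$$

where $C_L>0$ does not depend on $j$. Taking first $L$ large and then $\eta$ small makes both the errors $E_j$ and the step size $\eta C_L$ uniformly as small as we wish. Since $V$ has no zero in $\mathcal K_0$ and points strictly inward, the set

$$\mathcal K_1=\mathcal K_0\times\{|(b_5,b_6)|\le\eta L^2\}$$

is a trap for $S$.

*Step 4: updating all parameters.* Let $\vartheta$ collect the parameters other than $b$, and let $\vartheta_0$ be its true value. Choose seven affinely independent vectors $q_i\in\mathbb R^6$, each with distinct coordinates. Consider a second design, uniform on the points $(1,Mq_i^T,0)^T$. Let $T_0$ be the population update of $\vartheta$ under this design, with the last covariate omitted.

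The component means at these points are separated by a constant multiple of $M$. Every term of $J_1$ contains a product $p_jp_l$ with $j\neq l$, and $fp_jp_l\le\{\phi(r_j)\phi(r_l)\}^{1/2}$. Thus $J_1$ is bounded by a polynomial in $M$ times $e^{-c'M^2}$. By Lemma 2, we can fix $M$ so that $DT_0(\vartheta_0)$ has spectral radius less than one. Then $T_0$ maps arbitrarily small closed ellipsoids $\mathcal E$ about $\vartheta_0$ into their interiors.

Give total mass $1-\nu$ to the second design and mass $\nu$ to the design of Step 3. In the normal equations for (2.2), the last row, the last column, and the last entry of the right-hand side all carry a factor $\nu$. Divide the last equation by $\nu$ and let $\nu\to0$. The full update converges, uniformly on compact sets, to a continuous map

$$(\vartheta,b)\mapsto(T_0(\vartheta),\tilde S(\vartheta,b)).$$

Since $T_0(\vartheta_0)=\vartheta_0$, we have $\tilde S(\vartheta_0,\cdot)=S$. For small $\mathcal E$, the set $\mathcal K=\mathcal E\times\mathcal K_1$ is therefore a trap for this limit. It is then a trap for $T_P$ when $\nu>0$ is small.

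Finally, add a small independent uniform perturbation to each of the seven covariates. This gives them a joint density and changes $T_P$ arbitrarily little on $\mathcal K$. ∎

**Proof of Corollary 2.1:** With probability tending to one, $\mathcal K$ is a trap for $T_n$. Let $\boldsymbol\theta$ maximize $Q$ over $\mathcal K$. It is not a fixed point and $T_n(\boldsymbol\theta)\in\mathcal K$, which rules out a). By (A.8), $\boldsymbol\theta+t\{T_n(\boldsymbol\theta)-\boldsymbol\theta\}\in\mathcal K$ for small $t>0$. The derivative of $Q$ in this direction is therefore nonpositive, which rules out b). ∎
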